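\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Minf}{\mathcal{M}_l^{\infty}}
\newcommand{\Mc}{\mathcal{M}_l^{\mathrm{c}}}
\newcommand{\Mnc}{\mathcal{M}_l^{\mathrm{nc}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Why Does the Interaction Graph Decide Model Collapse?\\
A Short Proof by a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

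\begin{document}
\maketitle

\begin{abstract}
When several generative models are repeatedly trained on one another's outputs,
estimation errors travel along a directed graph. Wu, Zhou and Su gave a criterion
for \emph{model collapse} in this setting: a model collapses exactly when it is
downstream of a model that no stable data source can reach. Their finite-sample
proof for linear regression expands products of random matrices over the paths of
the graph.

We derive both directions of the criterion from one elementary maximum principle,
with explicit risk bounds and weaker conditions on the sample sizes and
concentration constants. The statement needs one correction. The original proof
uses, without assuming it, that least squares weight matrices have norm at most one.
This can fail, and we give counterexamples to both directions as printed. We replace
that bound by a strictly weaker tail condition, which is automatic for fixed designs
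and in dimension one. We also prove the criterion for the asymptotic risk of
M-estimators, where no correction is needed.
\end{abstract}

\tableofcontents

\section{Introduction}

The output of one generative model often becomes training data for another, through
web scraping or through distillation. Each fit then inherits the errors of earlier
fits and adds sampling error of its own. If these errors accumulate without bound,
the model is said to collapse \cite{shumailov}.

\subsection{Recursive training of a single model}

For a model trained only on its own latest output, the parameter estimate moves like
a random walk, and its risk grows like the sum of the inverse sample sizes
\cite{shumailov,dohmatob,xu}. Accumulating the data of all rounds, including the
original natural data, can keep the risk bounded \cite{gerstgrasser}.

\subsection{Recursive training on a graph}

Vu, Reeves and Wenger \cite{vu} computed means and covariances for linear models
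that all learn from one another. Wu, Zhou and Su \cite{wzs} allowed an arbitrary
directed graph and described the collapsing models in terms of reachability. More
recently, Wei, Zhang and Zhang \cite{wei} studied the local stability of
population-level retraining on a weighted graph, using a nonnegative comparison
matrix.

The only proof of the reachability criterion that we know is the original one. For
linear regression, its collapse half uses eight lemmas. It cuts overlapping datasets
into disjoint pieces, expands matrix products over paths, sorts the paths by their
last visit to an unstable model, and repeats the expansion to control a truncation.
The other half rests on a separate concentration bound for products of random block
matrices. We show that all of these steps can be avoided.

\subsection{Main contributions}

\paragraph{One lemma for both directions.}
Lemma~\ref{lem:max} bounds nonnegative vectors that are approximately averaged along
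the graph. Applied to root mean squared errors, it gives non-collapse. For collapse,
we perturb the noise of one round so as to translate all unstable models by a common
vector. The same lemma shows that a fixed fraction of this translation persists in
every downstream model. Each round therefore contributes at least a constant multiple
of its inverse sample size to the risk.

\paragraph{A correction to the hypotheses.}
Appendices B.4, B.6 and B.7 of \cite{wzs} use the inequality
$\|(S_1+\dots+S_k)^{-1}S_1\|\le1$ for Gram matrices $S_j$. It is false in dimension
two and higher. We use the weaker Assumption~\ref{ass:tail} in its place. This is
our only hypothesis that does not follow from those printed in \cite{wzs}.
Proposition~\ref{prop:counter} shows that both linear regression theorems are false
without some addition of this kind.

\paragraph{Relation to earlier ideas.}
From \cite{wzs} we keep the matrix recursion, the lower bound on the weight of a
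shortest path, and the use of independence to replace weights by their means. We use
none of its results. The perturbation is the device behind the Gauss--Markov and
Cram\'er--Rao bounds \cite{rao}. Studying an averaging process through a backward
walk with absorbing states is standard for opinion dynamics with stubborn agents
\cite{acemoglu,ghaderi}. It is also classical that matrix weighted averages can lie
far from the vectors being averaged \cite{chamberlain}, and our counterexamples
exploit this.

\subsection{Organization}

Section~\ref{sec:graph} describes the graph and states the maximum principle.
Sections~\ref{sec:linear} and~\ref{sec:M} treat linear regression and M-estimation.
Appendix~\ref{app:main} contains the complete proofs of the theorems.
Appendix~\ref{app:counter} contains the counterexamples, on which those proofs do not
depend.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
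Frobenius norm, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. Inequalities between vectors are
entrywise, and $\one$ is the all-ones vector. If the block rows of $B$ are indexed by
models, then $B_\mu$ is the block row of $\mu$. A sum over $\nu\to\mu$ runs over the
in-neighbors $\nu$ of $\mu$.

\section{The directed graph framework and a maximum principle}\label{sec:graph}

Let $\cM$ be a set of $K$ models forming a directed graph, with loops allowed. An
edge $\nu\to\mu$ means that $\mu$ trains on the output of $\nu$. Following
\cite{wzs}, let $\cM_u$ be the set of models with no incoming edge. These are the
stable sources, and they never update. Put $\cM_l=\cM\setminus\cM_u$ and
\begin{align*}
\Minf&=\{\mu\in\cM_l:\ \mu\text{ is not reachable from }\cM_u\},\\
\Mc&=\Minf\cup\{\mu\in\cM_l:\ \mu\text{ is reachable from }\Minf\},
\qquad \Mnc=\cM_l\setminus\Mc .
\end{align*}
We call the members of $\Minf$ unstable. By these definitions,
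\begin{equation}\label{eq:closed}
\text{each of the sets $\Minf$ and $\cM\setminus\Mc$ contains all in-neighbors of its members.}
\end{equation}

In round $t\ge1$, a model $\mu\in\cM_l$ draws a fraction $p_{t,\nu\to\mu}$ of its
data from each in-neighbor $\nu$. As in \cite{wzs}, we suppose throughout that
$p_{t,\nu\to\mu}\ge\alpha$ on every edge, for some $\alpha\in(0,1)$. We write
\[
a=\alpha^K,\qquad \Lambda=(1-a^2+a^3)^{-1}.
\]
Let $P_t$ be the stochastic matrix with $P_{t,\mu,\nu}=p_{t,\nu\to\mu}$ on edges,
$P_{t,\mu,\mu}=1$ for $\mu\in\cM_u$, and all other entries zero. It describes a walk
that follows edges backwards. This walk cannot leave $\cM_u$ or $\Minf$, and it
traces any given shortest path with probability at least $a$. Hence every product
$J=P_tP_{t-1}\cdots P_{t-K+1}$ satisfies
\begin{equation}\label{eq:hit}
\sum_{\nu\in\cM_u}J_{\mu,\nu}\ge a\quad\text{for }\mu\notin\Minf,
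\qquad\qquad
\sum_{\nu\in\Minf}J_{\mu,\nu}\ge a\quad\text{for }\mu\in\Mc .
\end{equation}

\begin{lem}[Maximum principle]\label{lem:max}
Let $1\le\lambda\le\Lambda^{1/K}$ and $b\ge0$. Suppose that
$x_s,\dots,x_t\in[0,\infty)^{\cM}$ vanish on $\Minf$, are at most $1$ on $\cM_u$, and
satisfy
\[
x_s\le\one,\qquad x_\tau\le\lambda P_\tau x_{\tau-1}+b\one\quad(s<\tau\le t).
\]
\begin{itemize}
\item[(a)] All their entries are at most $m_b=(1+Kb/a)/(1-a+a^2)$.
\item[(b)] If $b=0$ and $t-s\ge K$, then $x_{t,\mu}\le1-a^3$ for every $\mu\in\Mc$.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

\section{Results for linear regression}\label{sec:linear}

\subsection{The training procedure in matrix form}

Let $\beta_*\in\R^d$ be the true parameter. Some models in $\cM_u$ may be natural
sources, for which $\hat\beta_{0,\mu}=\beta_*$. Every other model starts from the
least squares fit to $y_{0,\mu}=X_{0,\mu}\beta_*+\varepsilon_{0,\mu}$. In round
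$t\ge1$, model $\nu$ generates $n_{t,\nu}$ observations
\[
y_{t,\nu}=X_{t,\nu}\hat\beta_{t-1,\nu}+\varepsilon_{t,\nu}.
\]
Along each edge $\nu\to\mu$ it sends a prescribed subset of them, with design
$X_{t,\nu\to\mu}$ and noise $\varepsilon_{t,\nu\to\mu}$. These subsets may overlap
arbitrarily. Each $\mu\in\cM_l$ takes $\hat\beta_{t,\mu}$ to be the least squares fit
to all that it receives. Rows sent to nobody play no role, and we delete them from
$X_{t,\nu}$ and $\varepsilon_{t,\nu}$ without changing $n_{t,\nu}$. This preserves
all the assumptions below. Let $\cX_t$ be the collection of designs of round $t$, let
$\varepsilon_t$ stack the $\varepsilon_{t,\nu}$, and let
$n_{t,\max}=\max_\nu n_{t,\nu}$.

For $\mu\in\cM_l$ and $t\ge1$, put
$S_{t,\nu\to\mu}=X_{t,\nu\to\mu}^\top X_{t,\nu\to\mu}$ and
$S_{t,\mu}=\sum_{\nu\to\mu}S_{t,\nu\to\mu}$, and define
\begin{equation}\label{eq:Tv}
\cT_{t,\mu,\nu}=S_{t,\mu}^{-1}S_{t,\nu\to\mu},\qquad
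v_{t,\mu}=S_{t,\mu}^{-1}\sum_{\nu\to\mu}X_{t,\nu\to\mu}^\top\varepsilon_{t,\nu\to\mu}.
\end{equation}
Set $\cT_{t,\mu,\nu}=P_{t,\mu,\nu}I_d$ when $\nu\to\mu$ is not an edge, and
$v_{t,\mu}=0$ for $\mu\in\cM_u$. The blocks in each row of $\cT_t$ sum to $I_d$, so
the errors $e_{t,\mu}=\hat\beta_{t,\mu}-\beta_*$ obey
\begin{equation}\label{eq:rec}
e_t=\cT_te_{t-1}+v_t\qquad(t\ge1).
\end{equation}
We put $v_0=e_0$. For every $t\ge0$ we have $v_t=W_t\varepsilon_t$, where the matrix
$W_t$ is a function of $\cX_t$.

The risk of $\mu$ is $r_{t,\mu}=\E\|e_{t,\mu}\|^2$. Its oracle risk, obtained from
the same designs with responses generated by $\beta_*$, is
$r^*_{t,\mu}=\E\|v_{t,\mu}\|^2$. A model $\mu\in\cM_l$ \emph{collapses} if
$\limsup_t r_{t,\mu}/r^*_{t,\mu}=\infty$.

\subsection{Assumptions for linear regression}

\begin{ass}[Independence and noise]\label{ass:noise}
The objects $\cX_0,\varepsilon_0,\cX_1,\varepsilon_1,\dots$ are mutually independent.
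Each $\varepsilon_t$ is centered, and
$\rho_2I\preceq\Cov[\varepsilon_t]\preceq\rho_1I$ for constants $\rho_1,\rho_2>0$.
\end{ass}

\begin{ass}[Rank]\label{ass:rank}
Each of the Gram matrices $S=S_{t,\nu\to\mu}$ and $S=X_{0,\mu}^\top X_{0,\mu}$ is
almost surely invertible, with $\E\Tr(S^{-1})\le C_0$ for a constant $C_0$.
\end{ass}

The noise received by one model is a subvector of $\varepsilon_t$, so these two
assumptions give
\begin{equation}\label{eq:oracle}
0<r^*_{t,\mu}\le\rho_1\E\Tr(S_{t,\mu}^{-1})\le\rho_1C_0\qquad(\mu\in\cM_l,\ t\ge1).
\end{equation}
Likewise, $r^*_{0,\mu}\le\rho_1C_0$ for all $\mu$.

\begin{ass}[Concentration]\label{ass:conc}
There are $\delta,\kappa,\gamma_1,\gamma_2>0$ such that, for all $t\ge1$ and
$\mu,\nu\in\cM$,
\[
\P\big(\|\cT_{t,\mu,\nu}-P_{t,\mu,\nu}I_d\|\ge\delta\big)\le\gamma_1,\qquad
\P\big(\|X_{t,\nu}\|^2\ge\kappa n_{t,\nu}\big)\le\gamma_2 .
\]
With $\eta=\delta+2\gamma_1$, the constants satisfy
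\begin{equation}\label{eq:small}
K\eta\le\alpha^2a^2(1-a),\qquad K\gamma_2\le1/4 .
\end{equation}
\end{ass}

\begin{rem}[The original hypotheses]\label{rem:orig}
The hypotheses of \cite[Section 3.3]{wzs} are
Assumptions~\ref{ass:noise}--\ref{ass:conc} with three changes. The bound on
$\|X_{t,\nu}\|$ is also imposed at $t=0$. The sample sizes must satisfy
$\max_{s\le t}n_{s,\max}=o(t)$. Finally, \eqref{eq:small} is replaced by
\begin{gather*}
c_1:=(1+\eta/\alpha)(1-a)^{1/K}<1,\qquad
a-\frac{K\eta}{\alpha(1-a)^{1+1/K}(1-c_1)^2}>\frac{9K^3\gamma_2}{\alpha a},\\
(1+\eta/\alpha)^K<1+a/2,\qquad
\omega+C\big(\gamma_1+\sqrt{2\gamma_1}+C'\sqrt\delta\,\big)<1,
\end{gather*}
where $\omega\in(0,1)$, $C$ and $C'$ depend only on the graph and $\alpha$. The first
line already implies \eqref{eq:small}. Indeed, $0<1-c_1\le a$, so that line gives
$K\eta<\alpha a^3(1-a)\le\alpha^2a^2(1-a)$ and $K\gamma_2<1/9$. Thus the original
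hypotheses imply Assumptions~\ref{ass:noise}--\ref{ass:conc}.
\end{rem}

Assumption~\ref{ass:conc} does not limit the size of a weight on the exceptional
event. The last assumption does.

\begin{ass}[Tails]\label{ass:tail}
For all $t\ge1$ and $\mu,\nu\in\cM$,
\[
\E\Big[\|\cT_{t,\mu,\nu}\|^2\,
1\big\{\|\cT_{t,\mu,\nu}-P_{t,\mu,\nu}I_d\|\ge\delta\big\}\Big]\le\gamma_1 .
\]
\end{ass}

\begin{rem}
Assumption~\ref{ass:tail} follows from Assumption~\ref{ass:conc} whenever the bound
$\|\cT_{t,\mu,\nu}\|\le1$ used in \cite{wzs} is valid, for example when $d=1$. It is
also automatic for fixed designs, because the exceptional event is then empty. For
i.i.d.\ nondegenerate Gaussian rows it holds once the samples are large, since the
weights concentrate and have bounded fourth moments.
\end{rem}

\subsection{Main results}

The next two theorems contain the conclusions of the two theorems in
\cite[Section 3.4]{wzs}.

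\begin{thm}[Collapse]\label{thm:c}
Under Assumptions~\ref{ass:noise}--\ref{ass:tail}, for every $\mu\in\Mc$ and $t\ge K$,
\[
r_{t,\mu}\ \ge\ \frac{\rho_2\,d\,a^6}{2K\kappa}\sum_{s=1}^{t-K+1}\frac1{n_{s,\max}} .
\]
Consequently $r_{t,\mu}/r^*_{t,\mu}\to\infty$ if $\sum_s1/n_{s,\max}=\infty$, and in
particular if $\max_{s\le t}n_{s,\max}=o(t)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:c}.
\end{proof}

The dependence on the dimension and the sample sizes is sharp. A single model with a
loop, Gram matrices $n_sI_d$ and noise covariance $I$ has risk $d\sum_{s=0}^t1/n_s$.

\begin{thm}[Non-collapse]\label{thm:nc}
Let $R_t=\max_{0\le s\le t}\max_{\nu\in\cM}r^*_{s,\nu}$. Under
Assumptions~\ref{ass:noise}--\ref{ass:tail}, for every $\mu\in\Mnc$ and $t\ge1$,
\[
r_{t,\mu}\le2(1+K/a)^2R_t .
\]
Consequently $\sup_{t\ge1}r_{t,\mu}/r^*_{t,\mu}<\infty$ under the comparability
condition $\sup_{t\ge1}R_t/r^*_{t,\mu}<\infty$ of \cite{wzs}.
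\end{thm}
\begin{proof}
See Appendix~\ref{app:nc}.
\end{proof}

Neither conclusion follows from the printed hypotheses alone.

\begin{prop}\label{prop:counter}
There are two systems with $d=2$, each satisfying all the original hypotheses listed
in Remark~\ref{rem:orig}, with the following properties.
\begin{itemize}
\item[(a)] In the first, $\Mnc=\{\mu\}$ and the comparability condition holds, but
$r_{t,\mu}/r^*_{t,\mu}\to\infty$.
\item[(b)] In the second, some $\mu\in\Mc$ has $\sup_tr_{t,\mu}/r^*_{t,\mu}<\infty$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

\section{Results for M-estimation}\label{sec:M}

\subsection{The asymptotic risk}

For M-estimators, \cite[Section 4]{wzs} lets the total sample size $n_t$ of each
round tend to infinity, with $n_t/n_s\to b_{t,s}\in[\alpha,\bar\alpha]$. The
following fractions of $n_t$ are assumed to converge. The data on an edge have
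limiting fraction $\bar p_{t,\nu\to\mu}\ge\alpha$. The initial data of a model other
than a natural source have limiting fraction $\bar p_{0,\mu}\ge\alpha$. The data
received by both $\mu$ and $\nu$ have limiting fraction $q_{t,\mu\cap\nu}\in[0,1]$.
For $\mu\in\cM_l$, put
\[
\pi_{t,\mu}=\sum_{\nu\to\mu}\bar p_{t,\nu\to\mu}=q_{t,\mu\cap\mu}\in[\alpha,1],
\]
and form $P_t$ from $p_{t,\nu\to\mu}=\bar p_{t,\nu\to\mu}/\pi_{t,\mu}\ge\alpha$.

Let $Q_0$ be diagonal, with entry $0$ at natural sources and $1/\bar p_{0,\mu}$
elsewhere. For $t\ge1$, let $Q_{t,\mu,\nu}=q_{t,\mu\cap\nu}/(\pi_{t,\mu}\pi_{t,\nu})$
on $\cM_l\times\cM_l$, and let the other entries be zero. Given the sandwich
covariance $V_*\ne0$ of the M-estimator, define
\begin{equation}\label{eq:Sigma}
\Sigma_0=Q_0\otimes V_*,\qquad
\Sigma_t=b_{t,t-1}(P_t\otimes I_d)\Sigma_{t-1}(P_t\otimes I_d)^\top+Q_t\otimes V_* .
\end{equation}
The risk ratio in this setting is defined to be
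$\varrho_{t,\mu}=\Tr(\Sigma_{t,\mu,\mu})/\Tr(V_*)$. The definition is motivated by a
separate central limit theorem in \cite{wzs}, which we neither use nor reprove.

\subsection{Main result}

The weights are now scalars, and the criterion follows directly from \eqref{eq:hit}.
Our argument for this part condenses the one in \cite{wzs}.

\begin{thm}\label{thm:M}
If $\mu\in\Mc$, then $\varrho_{t,\mu}\ge\alpha a^2(t-K)/K$, which tends to infinity.
If $\mu\in\Mnc$, then $\varrho_{t,\mu}\le\bar\alpha\,\alpha^{-2}(1+K/a)$ for all $t$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:M}.
\end{proof}

\appendix

\section{Proofs of the main results}\label{app:main}

\subsection{The maximum principle and a bound on the weights}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $m$ be the maximum of $1$ and all entries of $x_s,\dots,x_t$. Iterating the
hypothesis gives $x_\tau\le\Lambda(1+Kb)\one$ when $\tau<s+K$, and otherwise
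\begin{equation}\label{eq:Ksteps}
x_\tau\le\Lambda\,(Jx_{\tau-K}+Kb\one),\qquad J=P_\tau\cdots P_{\tau-K+1}.
\end{equation}
By \eqref{eq:hit}, $(Jx_{\tau-K})_\mu\le a+(1-a)m$ for $\mu\notin\Minf$, while
$x_{\tau,\mu}=0$ for $\mu\in\Minf$. Since also $1\le a+(1-a)m$, we obtain
\[
m\le\Lambda\big(a+(1-a)m+Kb\big).
\]
As $\Lambda^{-1}-(1-a)=a(1-a+a^2)$, this says that $m\le m_b$, which is (a).

For (b), use \eqref{eq:Ksteps} with $\tau=t$. Row $\mu$ of $J$ puts mass at least $a$
on $\Minf$, where $x_{t-K}$ vanishes. The number $m_0\ge1$ satisfies
$m_0=\Lambda(a+(1-a)m_0)$ and $(1+a^3)m_0=1+a$. Hence
\[
x_{t,\mu}\le\Lambda(1-a)m_0=m_0-\Lambda a\le m_0-a=1-a^3m_0\le1-a^3. \qedhere
\]
\end{proof}

From now on, $\lambda=1+\eta/\alpha^2$. Lemma~\ref{lem:max} allows this value, because
Bernoulli's inequality and \eqref{eq:small} give
$\lambda^{-K}\ge1-K\eta/\alpha^2\ge\Lambda^{-1}$.

\begin{lem}\label{lem:weights}
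Under Assumptions~\ref{ass:conc} and~\ref{ass:tail}, we have
$\|\cT_{t,\mu,\nu}\|_{L^2}\le\lambda P_{t,\mu,\nu}$ for all $t\ge1$ and $\mu,\nu$.
Moreover, the event
\[
G_t=\big\{\|\cT_{t,\mu,\nu}\|\le\lambda P_{t,\mu,\nu}\ \text{ and }\
\|X_{t,\nu}\|^2\le\kappa n_{t,\max}\ \text{ for all }\mu,\nu\big\}
\]
has probability at least $1/2$.
\end{lem}
\begin{proof}
Off the edges, $\cT_{t,\mu,\nu}=P_{t,\mu,\nu}I_d$. On an edge with
$p=P_{t,\mu,\nu}\in[\alpha,1]$, we have $\lambda p\ge p+\delta+2\gamma_1/p$, so
\[
\E\|\cT_{t,\mu,\nu}\|^2\le(p+\delta)^2+\gamma_1\le(\lambda p)^2 .
\]
Each model has at most $1/\alpha$ in-neighbors. A union bound and \eqref{eq:small}
give $\P(G_t^c)\le K\gamma_1/\alpha+K\gamma_2\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:c}}\label{app:c}

\paragraph{The rounds contribute separately.}
By \eqref{eq:rec}, $e_{t,\mu}=\sum_{s=0}^tL_s\varepsilon_s$ with
$L_s=(\cT_t\cdots\cT_{s+1}W_s)_\mu$. The $L_s$ depend only on the designs.
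Conditioning on the designs and using Assumption~\ref{ass:noise}, we get
\begin{equation}\label{eq:var}
r_{t,\mu}=\sum_{s=0}^t\E\Tr\big(L_s\Cov[\varepsilon_s]L_s^\top\big)
\ge\rho_2\sum_{s=0}^t\E\|L_s\|_F^2 .
\end{equation}

\paragraph{The noise can translate the unstable models.}
Fix $1\le s\le t-K+1$. Let $H\in\R^{dK\times d}$ have blocks
$H_\nu=1\{\nu\in\Minf\}I_d$, and let $Z$ stack the matrices $X_{s,\nu}H_\nu$.
Substituting $Z$ for $\varepsilon_s$ in \eqref{eq:Tv} shows that $W_sZ=\cT_sH$; both
sides vanish in the rows of $\cM_u$. On $G_s$ we have
$\|Z\|^2\le K\kappa n_{s,\max}$. Therefore
\begin{equation}\label{eq:test}
L_sZ=(\cT_t\cdots\cT_sH)_\mu,\qquad
\|L_s\|_F^2\ge\frac{1_{G_s}\,\|L_sZ\|_F^2}{K\kappa n_{s,\max}} .
\end{equation}

\paragraph{The translation persists.}
Condition on $\cX_s$, and suppose that $G_s$ occurs. Put $A_s=\cT_s$, and
$A_\tau=\E\cT_\tau$ for $\tau>s$. Define $B_{s-1}=H$ and $B_\tau=A_\tau B_{\tau-1}$.
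By independence, $\E[L_sZ\mid\cX_s]=B_{t,\mu}$. The blocks in each row of $A_\tau$
sum to $I_d$, so
\[
I_d-B_{\tau,\nu}=\sum_{\nu'\in\cM}A_{\tau,\nu,\nu'}\,(I_d-B_{\tau-1,\nu'}).
\]
Lemma~\ref{lem:weights} and the definition of $G_s$ give
$\|A_{\tau,\nu,\nu'}\|\le\lambda P_{\tau,\nu,\nu'}$. The numbers
$x_{\tau,\nu}=\|I_d-B_{\tau,\nu}\|$ thus satisfy $x_{s-1}\le\one$ and
$x_\tau\le\lambda P_\tau x_{\tau-1}$. They equal $1$ on $\cM_u$, and they vanish on
$\Minf$ by \eqref{eq:closed}. Since $t-(s-1)\ge K$, Lemma~\ref{lem:max}(b) yields
$\|I_d-B_{t,\mu}\|\le1-a^3$. All singular values of $B_{t,\mu}$ are therefore at
least $a^3$. By Jensen's inequality,
\[
\E\big[\|L_sZ\|_F^2\,\big|\,\cX_s\big]\ge\|B_{t,\mu}\|_F^2\ge d\,a^6
\qquad\text{on }G_s .
\]
With \eqref{eq:test} and $\P(G_s)\ge1/2$, this gives
$\E\|L_s\|_F^2\ge da^6/(2K\kappa n_{s,\max})$. Summing in \eqref{eq:var} proves the
risk bound, and \eqref{eq:oracle} gives the statement about the ratio. \qed

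\subsection{Proof of Theorem~\ref{thm:nc}}\label{app:nc}

We have $0<R_t<\infty$ by \eqref{eq:oracle} and the line after it. Since $\cT_\tau$
is independent of $e_{\tau-1}$, the triangle inequality in \eqref{eq:rec} and
Lemma~\ref{lem:weights} give
\[
\|e_{\tau,\nu}\|_{L^2}\le
\lambda\sum_{\nu'\in\cM}P_{\tau,\nu,\nu'}\|e_{\tau-1,\nu'}\|_{L^2}+\sqrt{R_t}
\qquad(1\le\tau\le t).
\]
Set $x_{\tau,\nu}=1\{\nu\notin\Mc\}\,\|e_{\tau,\nu}\|_{L^2}/\sqrt{R_t}$. By
\eqref{eq:closed}, $x_\tau\le\lambda P_\tau x_{\tau-1}+\one$. Also $x_0\le\one$, and
$x_\tau$ vanishes on $\Minf$ and agrees with $x_0$ on $\cM_u$.
Lemma~\ref{lem:max}(a) gives $x_{t,\mu}\le m_1\le\frac43(1+K/a)$. Squaring proves the
theorem. \qed

\subsection{Proof of Theorem~\ref{thm:M}}\label{app:M}

Let $j_s$ be row $\mu$ of $P_t\cdots P_{s+1}$, which is the law of the backward walk
after $t-s$ steps. Since $b_{t,\tau}b_{\tau,s}=b_{t,s}$, iterating \eqref{eq:Sigma}
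gives
\[
\varrho_{t,\mu}=\sum_{s=0}^tb_{t,s}\,j_sQ_sj_s^\top .
\]
All entries of $Q_s$ lie in $[0,\alpha^{-2}]$. For $s\ge1$, the matrix $Q_s$ is
supported on $\cM_l\times\cM_l$, and its diagonal entries there are at least $1$.

If $\mu\in\Mc$ and $1\le s\le t-K$, then $j_s$ has mass at least $a$ on $\Minf$, by
\eqref{eq:closed} and \eqref{eq:hit}. Hence
$j_sQ_sj_s^\top\ge\sum_{\nu\in\Minf}j_{s,\nu}^2\ge a^2/K$, which proves the lower
bound.

If $\mu\in\Mnc$, then the walk never meets $\Minf$, by \eqref{eq:closed}. By
\eqref{eq:hit}, it remains in $\cM_l$ for $t-s$ steps with probability at most
$(1-a)^{\lfloor(t-s)/K\rfloor}$. Thus
$\sum_{s\ge1}j_sQ_sj_s^\top\le\alpha^{-2}K/a$. Adding
$j_0Q_0j_0^\top\le\alpha^{-2}$ proves the upper bound. \qed

\section{Counterexamples without the tail condition}\label{app:counter}

We first explain how to realize prescribed weights. Suppose that $B_j=V^{-1}D_jV$,
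where the $D_j$ are positive diagonal matrices with sum $I$. For $c>0$, the positive
definite matrices $S_j=cV^\top D_jV$ satisfy
\begin{equation}\label{eq:realize}
\Big(\sum_iS_i\Big)^{-1}S_j=B_j .
\end{equation}
We always choose $c$ so large that every $S_j\succeq I$.

In both examples, $d=2$, the noise is standard Gaussian and independent of the
designs, and different edges carry disjoint samples. Initial designs equal $I=I_2$.
Unless stated otherwise, an edge carries two samples and has Gram matrix $I$. A Gram
matrix $S$ on two samples is realized by the design $S^{1/2}$. We take $\kappa=1$ and
$\gamma_1=\gamma_2=\gamma$. Given the graph and $\alpha$, we fix
$\delta,\gamma\in(0,1)$ so small that the four inequalities of Remark~\ref{rem:orig}
hold. This is possible because they hold strictly at $\delta=\gamma=0$.

\subsection{Proof of Proposition~\ref{prop:counter}(a)}

Take a natural source $o$ and edges $\mu\to\mu$ and $o\to\mu$, with $\alpha=1/2$. Let
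\[
B=\begin{pmatrix}1/3&\ell\\0&2/3\end{pmatrix},\qquad \ell^2=8/\gamma .
\]
Independently in each round, keep the identity Gram matrices with probability
$1-\gamma$. Otherwise use \eqref{eq:realize} to give the two edges the weights
$(B,I-B)$ or $(B^\top,I-B^\top)$, each with probability $\gamma/2$. The original
hypotheses hold with $C_0=2$. The oracle risk is a positive constant for $t\ge1$, so
the comparability condition holds too.

For every $x\in\R^2$,
\[
\|Bx\|^2+\|B^\top x\|^2\ge\tfrac12\|(B-B^\top)x\|^2=\tfrac12\ell^2\|x\|^2 .
\]
The new noise is centered given the designs and the past. Hence
$r_{t,\mu}\ge(\gamma\ell^2/4)\,r_{t-1,\mu}=2r_{t-1,\mu}$. Since $r_{0,\mu}=2$, the
risk ratio diverges. \qed

\subsection{Proof of Proposition~\ref{prop:counter}(b)}

Here rare large weights store an amplified copy of the unstable error in a pair of
relays, and a downstream model uses that copy to cancel the error. Two pairs take
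turns, so that one is read while the other is refilled.

\paragraph{Construction.}
There are seven models. The model $o$ is a natural source, and $z$ learns only from
itself. Four relays $(i,\sigma)$, with $i\in\{0,1\}$ and $\sigma=\pm1$, each learn
from itself, $z$ and $o$. Finally, $\mu$ learns from the four relays. Thus
$\Minf=\{z\}$, $\mu\in\Mc$ and $\alpha=1/4$.

Divide time into blocks $\cB_k=\{t:k^2\le t<(k+1)^2\}$ for $k\ge1$, and put
\[
g_k=\frac{3^{(k+2)^2}}{\delta},\qquad
U=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
N_t=\begin{pmatrix}0&1-\zeta_t\\ \zeta_t&0\end{pmatrix},\quad 0<\zeta_t<1 .
\]
Let the matrices $\Xi_t$ be independent, equal to $0$ with probability $1-\gamma$,
and equal to $2N_t/\gamma$ or $2N_t^\top/\gamma$ with probability $\gamma/2$ each.
Then $\E\Xi_t=U$ and $\|\Xi_t\|\le2/\gamma$. For $t\in\cB_k$, put
$F_t=3^{-t}g_k\Xi_t$. The eigenvalues of $N_t$ are $\pm\sqrt{\zeta_t(1-\zeta_t)}$.
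Thus $F_t$ is diagonalizable over $\R$, and we fix $\zeta_t$ so small that the
eigenvalues of $F_t$ always lie in $(-1/3,1/3)$. In round $t\in\cB_k$, we depart from
the default designs as follows.
\begin{itemize}
\item The loop at $z$ carries $2k$ samples and has Gram matrix $kI$.
\item If $i\equiv k\pmod 2$ and $\Xi_t\ne0$, then relay $(i,\sigma)$ gives the
weights $I/3$, $I/3+\sigma F_t$ and $I/3-\sigma F_t$ to itself, $z$ and $o$,
respectively. These are realized by \eqref{eq:realize}.
\item If $k\ge2$ and $i\equiv k-1\pmod 2$, then the edge $(i,\sigma)\to\mu$ has Gram
matrix $I-\sigma\theta_tU$, where
$\theta_t=3^{t-1}/(g_{k-1}|\cB_{k-1}|)\le\delta/9$.
\end{itemize}
Every Gram matrix is at least $I/2$, so $C_0=4$ is admissible, and
$n_{t,\max}=2k+8=O(\sqrt t)$. When $\Xi_t=0$, every weight is at distance less than
$\delta$ from $pI$, where $p$ is its sample fraction, and every Gram matrix has norm
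less than its number of samples. The original hypotheses therefore hold. Moreover
$S_{t,\mu}=4I$, so $r^*_{t,\mu}=1/2$ for $t\ge1$.

\paragraph{The risk of $\mu$.}
Below, $O(\cdot)$ refers to the $L^2$ norm, with constants independent of time. The
error $h_t=e_{t,z}$ is a centered random walk, independent of all the $\Xi_\tau$,
with step covariance $I/k$ in block $k$. Hence $h_t=O(\sqrt k)$ up to the end of
block $k$, and $h$ changes by $O(1)$ over any interval of steps within two adjacent
blocks.

Let $u_{t,i}$ and $w_{t,i}$ be the half sum and the half difference of
$e_{t,(i,+1)}$ and $e_{t,(i,-1)}$. All the $v_{t,\nu}$ are $O(1)$. For $t\in\cB_k$,
\eqref{eq:rec} therefore gives
\[
u_{t,i}=\tfrac13u_{t-1,i}+\tfrac13h_{t-1}+O(1),\qquad
w_{t,i}=\tfrac13w_{t-1,i}+1\{i\equiv k\}F_th_{t-1}+O(1).
\]
The first equation says that
$u_{t,i}-h_t/2=\frac13(u_{t-1,i}-h_{t-1}/2)+O(1)$, so $u_{t,i}=h_t/2+O(1)$.

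Now let $t\in\cB_{k+1}$ and $i\equiv k\pmod2$, and iterate the second equation. The
rounds before block $k$ contribute $O(k^{5/2}g_{k-1}/g_k)=O(1)$ to
$\theta_tw_{t-1,i}$. Thus
\[
\theta_tw_{t-1,i}=\frac1{|\cB_k|}\sum_{\tau\in\cB_k}\Xi_\tau h_{\tau-1}+O(1)
=Uh_{t-1}+O(1).
\]
For the last equality, note that the $2k+1$ vectors $(\Xi_\tau-U)h_{\tau-1}$ are
orthogonal in $L^2$ and each is $O(\sqrt k)$, so their average is $O(1)$. Also
$h_{\tau-1}=h_{t-1}+O(1)$ for $\tau\in\cB_k$. Since $U^2=I$, we conclude that
\[
e_{t,\mu}=\tfrac12(u_{t-1,0}+u_{t-1,1})-\tfrac12\theta_tUw_{t-1,i}+O(1)
=\tfrac12h_{t-1}-\tfrac12h_{t-1}+O(1)=O(1).
\]
The risk ratio of $\mu$ is therefore bounded. \qed

\end{document}
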